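# The Frequency of Convergent Multi-Player Games with Correlated Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game is convergent if best responses, taken in a fixed cyclic order, lead to a pure Nash equilibrium from every initial profile. With independent payoffs such games are rare. We determine how far positive correlation between the players can raise their frequency. We fix $n\ge3$ players, let the number $m$ of strategies go to infinity, and draw at each profile an independent Gaussian payoff vector with pairwise correlation $\rho$. For fixed $0<\rho\le 1/n$, the frequency is $m^{-\alpha+o(1)}$, with an explicit exponent $\alpha$ that decreases in $\rho$. For fixed $1/n<\rho<1$, it collapses to $\exp(-m^{\gamma+o(1)})$, with an explicit $\gamma>0$ that increases in $\rho$. The largest frequency over $0\le\rho\le1-m^{-a}$ is $m^{-(n-1)^2/(2n-1)+o(1)}$ for every fixed $0<a<2(n-2)/3$. This range is sharp: if $a>2(n-2)/3$ and $\rho\ge 1-m^{-a}$, the frequency tends to one.

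*Keywords:* Pure Nash equilibrium, best-response dynamics, random games, correlated payoffs

*MSC:* 91A10, 91A06

## 1. Introduction

In a *pure strategy Nash equilibrium* (PSNE) of a normal-form game, every player uses a pure strategy that is optimal against the strategies of the others. Players may look for one by taking turns in the clockwork order $1,2,\dots,n,1,2,\dots$, each switching to a best response. The game is *convergent* if this process settles from every initial profile.

Wiese and Heinrich [1] drew the payoffs at each profile from a normal distribution with identity correlation matrix. Their formula shows that, for $n$ players and a large number $m$ of strategies, convergent games with a unique PSNE have frequency about $n/m^{n-1}$. If the payoffs are instead perfectly correlated, every move raises the common payoff and the game is convergent.

One would expect the frequency to rise steadily between these two cases, since correlation creates equilibria and brings the game closer to a potential game. We show that for three or more players this is false.

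### 1.1. Related Work

For independent payoffs, Wiese and Heinrich [1] introduced the $n$-partite graph that we use, and counted convergent games with Kirchhoff's theorem. Heinrich et al. [2] showed that, for fixed $n$, the clockwork dynamic converges from a given profile with probability $m^{-(n-1)/2}$, up to a logarithmic factor. Johnston et al. [3] studied which equilibria can be reached when the order of play is free.

Rinott and Scarsini [4] considered the correlated Gaussian ensemble and proved that positive correlation makes the number of PSNEs diverge. Pangallo et al. [5] simulated this ensemble for two players and found that positive correlation lowers the share of best-response cycles. They also remarked that, with three players, cycles involving only two of them may be relevant. Such cycles cause the collapse proved here.

Mimun et al. [6] proved convergence from a given profile, with high probability, in two-player games whose payoffs coincide at a fixed positive fraction of the profiles. Karelas et al. [7] described the cycles of independent, symmetric, antisymmetric, zero-sum and common-interest two-player games. We know of no earlier asymptotics for the frequency of convergent games with $n\ge3$ and $0<\rho<1$.

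### 1.2. Our Contribution

For fixed $n\ge3$ and $m\to\infty$, we find the rate of decay of this frequency at every fixed correlation $0<\rho<1$. Correlation helps up to $\rho=1/n$. Beyond that point, convergent games are far rarer than with independent payoffs, and they become rarer still as $\rho$ grows. We then let $\rho\ge0$ depend on $m$. We find the power of $m$ at which $1-\rho$ becomes small enough for convergence to be typical, and the best exponent that can be reached before then.

## 2. Methods

### 2.1. Notation

There are $n\ge3$ players, each with strategy set $M=\{1,\dots,m\}$. The payoff of player $i$ at the profile $s\in M^n$ is
$$u_i(s)=\sqrt\rho\,W(s)+\sqrt{1-\rho}\,Z_i(s),$$
where all $W(s)$ and $Z_i(s)$ are independent standard normal variables. Let $p_{n,m}(\rho)$ be the probability that the game is convergent, with any number of PSNEs.

We write $N=m^{n-1}$ and
$$g(k)=\frac{k}{1+(k-1)\rho},\qquad h(k)=g(k)-1=\frac{(k-1)(1-\rho)}{1+(k-1)\rho}.$$
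For $\rho<1$, both functions are concave and strictly increasing in $k$. Our two exponents are
$$\alpha=h(n)=\frac{(n-1)(1-\rho)}{1+(n-1)\rho},\qquad \gamma=n-2g(n-1)=\frac{(n-2)(n\rho-1)}{1+(n-2)\rho},$$
and we put $\gamma^+=\max(\gamma,0)$.

All limits are for $m\to\infty$. The positive constants $c,C$ may depend on $n$ and, unless stated otherwise, on $\rho$. A factor $(\log m)^{O(1)}$ lies between $(\log m)^{-C}$ and $(\log m)^C$. We write $\Phi$ for the normal distribution function, $\mathbf 1$ and $J$ for the all-ones vector and matrix, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

### 2.2. Games as Graphs

An *$i$-line* is a set of $m$ profiles that differ only in the strategy of player $i$. There are $N$ of them for each $i$. A profile is *$i$-best* if it maximizes $u_i$ on its $i$-line.

The *full graph* of [1] has the lines as its nodes. For each $i$ and $s$ it has an edge $(i,s)$ from the $i$-line through $s$ to the $(i+1)$-line through $s$, with players counted modulo $n$. We say that a step along this edge *visits* $s$. A *round* consists of $n$ steps. The *game graph* keeps the edge $(i,s)$ exactly when $s$ is $i$-best, so every node has out-degree one.

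A cycle of length $n$ consists of the edges $(1,s),\dots,(n,s)$ for some $s$. We call it *short*, and all other cycles *long*. The short cycles of the game graph are the PSNEs. A game is convergent if and only if its graph has no long cycle.

## 3. Results

### 3.1. Weak correlation: Convergent games become more frequent

**Theorem 1.** *For fixed $n\ge3$ and $0<\rho\le1/n$,*
$$p_{n,m}(\rho)=m^{-\alpha}(\log m)^{O(1)}.$$

The expected number of PSNEs is $m^{n-1-\alpha}(\log m)^{O(1)}$. In this range the frequency is therefore, up to logarithms, the expected number of PSNEs divided by $m^{n-1}$.

### 3.2. Strong correlation: Convergent games almost disappear

**Theorem 2.** *For fixed $n\ge3$ and $1/n<\rho<1$,*
$$p_{n,m}(\rho)=\exp\left(-m^{\gamma}(\log m)^{O(1)}\right).$$

For instance, with three players the frequency is $m^{-4/5+o(1)}$ at $\rho=1/3$. It is $\exp(-m^{1/3+o(1)})$ at $\rho=1/2$, and $\exp(-m^{17/19+o(1)})$ at $\rho=9/10$.

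The reason is that correlation makes a player more likely to accept a profile chosen by someone else. If all players accept it, we get a PSNE. If all but two always accept, those two can cycle forever. There are $m^{n-2}$ two-player subgames in which players 1 and 2 might do so. The other players must stay put in two rounds, which has probability about $m^{-2h(n-1)}$. This leaves about $m^\gamma$ cycles.

### 3.3. The best possible frequency

**Theorem 3.** *Fix $n\ge3$ and $a>0$.*

*(i) If $a<2(n-2)/3$, then*
$$\sup_{0\le\rho\le1-m^{-a}}p_{n,m}(\rho)=m^{-\frac{(n-1)^2}{2n-1}+o(1)},$$
*and the exponent is attained at $\rho=1/n$.*

*(ii) If $a>2(n-2)/3$, then $p_{n,m}(\rho)\to1$ uniformly for $1-m^{-a}\le\rho\le1$.*

Up to factors $m^{o(1)}$, the first cases are as follows.

| $n$ | Independent payoffs, unique PSNE [1] | Best frequency in (i) | Critical size of $1-\rho$ |
|---|---|---|---|
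| 3 | $m^{-2}$ | $m^{-4/5}$ | $m^{-2/3}$ |
| 4 | $m^{-3}$ | $m^{-9/7}$ | $m^{-4/3}$ |
| 5 | $m^{-4}$ | $m^{-16/9}$ | $m^{-2}$ |

## 4. Conclusion

In large Gaussian games with a fixed number $n\ge3$ of players, the frequency of convergent games is not monotone in the correlation. A fixed positive correlation below one can reduce the exponent $n-1$ of [1] to $(n-1)^2/(2n-1)$, and no further. Convergence becomes typical only when $1-\rho$ is polynomially small in $m$.

We have not treated negative correlations, a growing number of players, or the boundary case $a=2(n-2)/3$. The logarithmic factors in Theorems 1 and 2 also remain to be determined.

## 5. Proofs

We use four known results.

**Kirchhoff's theorem.** Let each node $v$ of a finite set independently select at most one successor, choosing $v'$ with probability $A(v,v')$. Then
$$\mathbb P(\text{no cycle})=\det(I-A)=\exp\Big(-\sum_{\ell\ge1}\frac{\operatorname{tr}A^\ell}{\ell}\Big).\tag{1}$$

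**Hypercontractivity** (Nelson [8]). Let $X_1,\dots,X_k$ be standard normal with pairwise correlation $\rho\ge0$. For $\phi\ge0$ and $r=1+(k-1)\rho$, we have $\mathbb E\prod_j\phi(X_j)\le(\mathbb E\,\phi(X_1)^r)^{k/r}$.

**Matrix Chernoff bound** (Tropp [9]). Let $X_j$ be independent positive semidefinite $m\times m$ matrices with $\|X_j\|\le r$ and $\|\sum\mathbb EX_j\|\le\nu$. Then $\mathbb P(\|\sum X_j\|\ge t)\le m(e\nu/t)^{t/r}$ for $t\ge e\nu$.

**Suen's inequality** (Janson [10]). Let indicators $I_j$ be indexed by the vertices of a graph, so that disjoint families with no edge between them are independent. Put $\Lambda=\sum\mathbb EI_j$, $\Delta=\sum_{j\sim k}\mathbb EI_jI_k$ and $\delta=\max_j\sum_{k\sim j}\mathbb EI_k$. Then
$$\mathbb P\Big(\sum I_j=0\Big)\le\exp\Big(-\min\Big\{\frac{\Lambda^2}{8\Delta},\frac{\Lambda}{6\delta},\frac\Lambda2\Big\}\Big).$$

### 5.1. Joint probabilities of best responses

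Let $q_k$ be the probability that a given profile is best for $k$ given players, so that $q_1=1/m$. The entries of the inverse covariance matrix of their payoffs sum to $g(k)$. With $t=\sqrt{2\log m}$, integrating the density gives
$$\mathbb P\big(\text{all $k$ payoffs lie in }[t,t+1/t]\big)\ge c\,t^{-k}m^{-g(k)},\tag{2}$$
uniformly for $\rho$ bounded away from $1$. Since $\Phi(t)\ge1-1/m$, it follows that
$$q_k\ge m^{-g(k)}(\log m)^{-C}.\tag{3}$$

Let $u_i^{(1)}=u_i,u_i^{(2)},\dots$ be built from the same $W$ and independent copies of $Z_i$. A *request* is a triple $(i,k,s)$, and its line is the $i$-line through $s$. It is *met* if $s$ maximizes $u_i^{(k)}$ on that line. For a set $R$ of requests, let $S$ be the set of requested profiles and $\mu(s)$ the number of requests at $s$. Let $\mathbb P(R)$ be the probability that all of them are met.

**Lemma 1.** *Let $|R|$ be bounded. In (b) and (c), let $\rho<1$ be fixed.*

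*(a) Uniformly in $\rho\in[0,1]$, $\mathbb P(R)=O\big(\prod_{s\in S}m^{-g(\mu(s))}\big)$.*

*(b) If the requests have distinct lines, then $\mathbb P(R)\sim\prod_{s\in S}q_{\mu(s)}$.*

*(c) Suppose the lines are distinct, except that one line carries two requests, at different profiles that both have $\mu=1$. Then $\mathbb P(R)\le(1+o(1))\prod_{s\in S}q_{\mu(s)}$.*

*Proof.* Let $S'$ consist of $S$ and all intersection points of distinct lines of $R$. Its size is bounded.

(a) Assign to each request $m'=\lfloor m/(2|R|)\rfloor$ profiles on its line, outside $S'$, so that the assigned sets are disjoint. If a request is met, its profile beats its assigned set. These events are independent for different $s\in S$. At a profile with $k$ requests, hypercontractivity bounds their probability by
$$\mathbb E\prod_{j=1}^k\Phi(X_j)^{m'}\le(rm'+1)^{-k/r}\le(m')^{-g(k)}.$$

(b) Now assign to each request its whole line minus $S'$. Let $F$ be the event that every requested profile beats its assigned sets. Then $\mathbb P(F)$ is a product over $s\in S$. By Jensen's inequality, the factor of $s$ lies between $q_{\mu(s)}$ and $q_{\mu(s)}^{1-O(1/m)}$. Hence $\mathbb P(F)\sim\prod q_{\mu(s)}$ by (3).

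Meeting $R$ implies $F$. If $F$ holds but $(i,k,s)$ is not met, some other $s'\in S'$ on its line also beats its assigned set. This implies the event bounded in (a) for $R\cup\{(i,k,s')\}$. As $g$ is strictly increasing, (3) shows that its probability is $o(\mathbb P(F))$.

(c) Let $v$ be the common line and $s,s'$ its requested profiles. They must be the maximizers, for their respective copies, on $(v\setminus S')\cup\{s,s'\}$. By symmetry this has probability at most $(1+o(1))m^{-2}$. It is independent of the event that the other requested profiles beat their sets from (b). ∎

### 5.2. Two upper bounds

**Lemma 2.** *Uniformly in $\rho\in[0,1]$, we have $p_{n,m}(\rho)\le C(\log m)^{4n+1}m^{-\alpha}$.*

*Proof.* Put $K=\lceil\log^4m\rceil$. Let each $i$-line independently draw a uniform $k\le K$ and select its best profile under $u_i^{(k)}$. The resulting graph has the law of the game graph. Given all the $u_i^{(k)}$, the lines choose independently. Let $Q_i$ be the conditional transition matrix from $i$-lines to $(i+1)$-lines.

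Call a line *bad* if it contains a profile at which at least $n$ of the $nK$ requests are met. By Lemma 1(a), the number $b$ of bad lines satisfies
$$\mathbb Eb\le CK^nNm^{-\alpha}.\tag{4}$$
Every line of a PSNE is bad. A convergent game therefore has no cycle at all among the other lines.

Let $U_i$ be the transition matrix in which each $i$-line chooses uniformly. Form $P_i$ from $Q_i$ by replacing every row that has an entry of at least $n/K$ with the uniform row. Only rows of bad lines change. For each $i$, the rows of $P_i$ are independent, each row is exchangeable over its $m$ edges, and all entries are at most $n/K$.

Both $P_i$ and $U_i$ are block diagonal, with an $m\times m$ block for each choice of strategies of the players other than $i$ and $i+1$. Let $r_1,\dots,r_m$ be the rows of a block of $P_i-U_i$. Then $\|r_j\|^2\le n/K$, and $\mathbb E\,r_j^{\top}r_j$ is a multiple of $I-J/m$. Thus $\|\sum_j\mathbb E\,r_j^\top r_j\|\le2n/K$. Apply the matrix Chernoff bound with $t=1/\log m$, and the scalar Chernoff bound to the column sums, which have mean one. Except with probability smaller than every power of $m$, for all $i$,
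$$\|P_i-U_i\|\le(\log m)^{-1/2}\quad\text{and all column sums of $P_i$ are at most }1+1/\log m.$$
Assume that these bounds hold.

Let $A$ be any cyclic rotation of the product $P_1\cdots P_n$. The corresponding product of the $U_i$ is $J/N$. So $A=J/N+H$ with $\|H\|\le1/2$ and $H\mathbf 1=0$, which gives
$$A^\ell=(J/N)A^{\ell-1}+H^\ell.$$
Hence $\operatorname{tr}A^\ell\ge1-N2^{-\ell}$. For $\ell_0=\lceil2\log_2N\rceil$, the bound on column sums shows that all entries of $A^{\ell_0}$ are at most $C/N$. As $A$ is stochastic, the same holds for all higher powers.

Let $A_0$ be the product $P_1\cdots P_n$ with the bad lines deleted. A closed walk of $\ell$ rounds has $n\ell$ positions at which it could meet a bad line. So for $\ell\ge\ell_0$,
$$\operatorname{tr}A_0^\ell\ge1-N2^{-\ell}-C\ell b/N.$$
Summing over $\ell_0\le\ell\le N/(b+1)$ gives
$$\sum_{\ell\ge1}\frac{\operatorname{tr}A_0^\ell}{\ell}\ge\log\frac{N}{(b+1)\ell_0}-C,$$
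which also holds if that range is empty. By (1), the conditional probability of convergence is at most $C\ell_0(b+1)/N$. Take expectations, using (4) and $1/N\le m^{-\alpha}$. ∎

For $x\ne x'$, $y\ne y'$ and $z\in M^{n-2}$, consider the *rectangle* with corners
$$s^1=(x,y',z),\quad s^2=(x,y,z),\quad s^3=(x',y,z),\quad s^4=(x',y',z).$$
We index rectangles by the unordered pair $\{s^2,s^4\}$, so there are $m^n(m-1)^2/2$ of them. A rectangle is a *trap* if $s^1,s^3$ are $1$-best and $s^2,s^4$ are $i$-best for all $i\ge2$. These conditions concern $2n$ lines, which then form a long cycle. Let $\theta$ be the probability that a given rectangle is a trap.

**Lemma 3.**

*(a) If $\theta\ge m^{-n-2}$, then $p_{n,m}(\rho)\le\exp(-c\min\{m^{n+2}\theta,m^{n-2}\})$, with $c$ independent of $\rho$.*

*(b) Uniformly for $\rho$ bounded away from $1$, $m^{n+2}\theta\ge m^\gamma(\log m)^{-C}$.*

*(c) If $\rho=\rho(m)\to1$, then $m^{n+2}\theta\ge m^{n-2-o(1)}(1-\rho)^{3/2}$.*

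*Proof.* (a) Join two rectangles if a line of one meets a line of the other. The lines of a given rectangle meet $O(m)$ lines, and each line belongs to a fraction $O(1/N)$ of the rectangles. So each rectangle is joined to a fraction $O(m^{2-n})$ of them.

The lines of one rectangle meet each other only in corners. Therefore
$$\theta=\mathbb E\Big[\chi\prod_{j=1}^{2n}\Phi(X_j)^{m_j}\Big].$$
Here the $X_j$ are the payoffs required to be maximal, $m_j\in\{m-2,m-1\}$, and $\chi$ is the indicator that the comparisons between corners come out correctly.

Two distinct traps are distinct cycles of the game graph. They share no line, and hence no corner. For such a pair, drop all comparisons with non-corner profiles that lie on a line of the other rectangle. The two events become independent, and each $m_j$ falls by $O(1)$. By Jensen's inequality, both rectangles are traps with probability at most $\theta^{2-O(1/m)}\le2\theta^2$.

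Suen's inequality now applies with $\Lambda\sim m^{n+2}\theta/2$, $\delta=O(\Lambda m^{2-n})$ and $\Delta=O(\Lambda^2m^{2-n})$.

(b) With probability bounded below, all competing payoffs outside the corners are below $t=\sqrt{2\log m}$. At each corner, $k\in\{1,n-1\}$ payoffs must be maximal, and the payoff of one further player must lose to another corner. Require the $k$ payoffs to lie in $[t,t+1/t]$. The further payoff then has conditional mean at most
$$\frac{k\rho}{1+(k-1)\rho}\,(t+1/t)<t,$$
so it is below $t$ with probability at least $1/2$. The corners are independent, and (2) gives $\theta\ge m^{-2-2g(n-1)}(\log m)^{-C}$.

(c) Put $V=\sqrt\rho\,W$ and $\sigma=\sqrt{1-\rho}$. Require $V(s^1)\in[t,t+1]$, and require the other three corners to have $V$ within $\sigma$ of $V(s^1)$. This has probability at least $m^{-4-o(1)}\sigma^3$. Also require $Z_i\ge2$ for the $2n$ winning payoffs, $Z_i\le-2$ for the four losing payoffs at corners, and all other competing payoffs to be below $t$. These conditions cost a constant factor and make the rectangle a trap. ∎

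### 5.3. Counting walks

In this subsection $0<\rho<1$ is fixed. Condition on $\mathcal F=\sigma(W,Z_1,\dots,Z_{n-1})$. The *weight* of an edge $(i,s)$ is the conditional probability that $s$ is $i$-best, which is $0$ or $1$ for $i<n$. The weight of a walk is the product of the weights of its steps. Call an edge $(n,s)$ *terminal* if $s$ is $i$-best for every $i<n$.

For $1$-lines $v,v'$, let $T(v,v')$ be the total weight of one-round walks from $v$ to $v'$ with no terminal edge. Then $T=\Psi P$, where $\Psi$ describes the first $n-1$ steps and $P$ the last one. The $n$-lines choose independently given $\mathcal F$, and the long cycles of the game graph are exactly its cycles without a terminal edge. Apply (1) to $P\Psi$, whose powers have the same traces as those of $T$. Writing $X$ for the number of long cycles, we get
$$\mathbb P(X=0\mid\mathcal F)=\exp\Big(-\sum_{\ell\ge1}\frac{\operatorname{tr}T^\ell}\ell\Big),\qquad \mathbb E[X\mid\mathcal F]\le\sum_{\ell=1}^N\frac{\operatorname{tr}T^\ell}\ell.\tag{5}$$

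We estimate moments of $T$ through requests. In a family of walks, a step $(i,s)$ with $i<n$ makes the request $(i,1,s)$. Each step $(n,s)$ makes a request $(n,k,s)$ with a new $k$. The expected product of the weights of the walks is then $\mathbb P(R)$. We consider only *consistent* families, in which a line of a player $i<n$ is always left by the same edge. All other families have weight zero.

Call two profiles adjacent if they differ in one coordinate. For a connected set $S$ of profiles, let $\nu(S)$ be the number of (player, strategy) pairs occurring in it, and put
$$d(S)=|S|+n-1-\nu(S).$$
A single profile has $d=0$, and adding an adjacent profile raises $d$ by $0$ or $1$.

Suppose that $s^0,\dots,s^{r+1}$ is a sequence of successively adjacent profiles, with both ends in $S$ and with $s^1,\dots,s^r$ distinct and outside $S$. If $j$ different players move along it, then
$$d(S\cup\{s^1,\dots,s^r\})\ge d(S)+j-1.\tag{6}$$
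Indeed, the last move of each of these players is to a strategy of $s^{r+1}$, so at most $r+1-j$ new pairs appear.

For requests with a connected set $S$ of profiles, define
$$\operatorname{loss}(R)=d(S)+\sum_{s\in S}h(\mu(s)).$$
The loss does not decrease when requests are added, and it increases strictly if an already requested profile receives another request.

Two families have the same *shape* if they differ by a relabelling of each player's strategies. Families of bounded total length have boundedly many shapes, each with at most $m^{\nu(S)}$ members. By Lemma 1(a),
$$\text{the total expected weight of a shape is }O(m^{\,n-1-\operatorname{loss}}).\tag{7}$$

**Lemma 4.** *Every long cycle of the full graph satisfies $n-1-\operatorname{loss}\le\gamma^+$.*

*Proof.* Let the cycle have $\ell\ge2$ rounds. It does not contain a short cycle, so $\mu(s)\le n-1$ for all $s$. Put
$$f=\nu(S)-|S|=n-1-d(S),\qquad w=\sum_{s\in S}(\mu(s)-1)=n\ell-|S|.$$
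We claim that $f\le n-2$ and $w\ge2f$.

Successive changes of profile are made by different players, since otherwise the profile between them has $n$ requests. Follow the cycle until it first returns to a profile that it has left. At least two players move on this loop. By (6), $d(S)\ge1$, that is, $f\le n-2$.

If every player uses at most $\ell-1$ strategies, then $\nu(S)\le n\ell-n$, and so $w\ge f+n\ge2f$.

Otherwise some player uses a different strategy at each of her $\ell$ turns. Between two of her turns, every other player has only one turn. Play therefore never returns to a profile it has left until the cycle is complete, and $|S|$ equals the number of changes. Suppose that $j$ players never change. Every other player uses at most as many strategies as she makes changes, so $f\le j$. Also $w$ is the number of steps without a change, so $w\ge j\ell\ge2f$. This proves the claim.

For $1\le k\le n-1$ we have $h(k)\ge\beta(k-1)$, where $\beta=(1-\rho)/(1+(n-2)\rho)$. Hence
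$$n-1-\operatorname{loss}\le f-\beta w\le\max\{0,(n-2)(1-2\beta)\}=\gamma^+.\qquad∎$$

Next consider two walks $\omega,\omega'$ from the same $1$-line. By consistency, their first $n-1$ steps agree. List the steps of $\omega$ and then those of $\omega'$. A step is *fresh* if the strategy chosen does not occur for that player in any earlier profile. Every other step is of one of three kinds:

1. It visits a new profile, and so raises $d$ by one.
2. It visits an old profile and makes a new request.
3. It repeats a request of a player $i<n$.

A step directly after a fresh step of the same walk is never of kind 3. We call a walk *fresh* if all its steps are fresh when it is considered on its own.

**Lemma 5.** *There is a constant $L\ge2$ with the following property. Let $\omega,\omega'$ be walks of $L$ rounds with the same first line and the same last line, neither of which uses an edge of player $n$ twice. Then their joint loss is at least $2n$, or $d(\omega\cup\omega')\ge d(\omega)+n-1$.*

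*Proof.* Suppose the loss is below $2n$. We have $\mu\le n+1$ everywhere. Each step of kind 1 or 2 therefore raises the loss by at least $\kappa=h(n+1)-h(n)\in(0,1)$, and there are at most $2n/\kappa$ such steps. A maximal run of steps of kind 3 has length at most $n-1$. It either begins $\omega'$ or follows a step of kind 1 or 2. So at most $B=n(2n/\kappa+1)$ steps are not fresh.

It follows that at most $2B$ steps visit profiles that are visited more than once. If $nL\ge(2B+1)(n+1)$, then $\omega'$ has $n+1$ consecutive steps whose profiles are visited only once. All $n$ players move along this stretch.

Let $S_0$ consist of all profiles visited up to and including the first step of the stretch. Continue along $\omega'$ until it first returns to $S_0$. If necessary, append the last profile of $\omega$, which lies on the same $1$-line as that of $\omega'$. Erasing loops leaves the stretch intact. Now (6) applies with $j=n$, and $d(S_0)\ge d(\omega)$. ∎

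**Lemma 6.** *Let $L$ be as in Lemma 5, and put $y=\mathbf 1-T^L\mathbf 1$.*

*(a) For each fixed $\ell$, $\mathbb E\operatorname{tr}T^\ell=O(m^{\gamma^+})$.*

*(b) $\mathbb E\|T^L\|_F^2\le1+o(m^{\gamma^+})$.*

*(c) $\mathbb E\sum_vy(v)=o(N)$. With probability tending to one, $y(v)\ge mq_n/2$ for at least $3N/4$ of the $1$-lines $v$.*

*Proof.* In (a) and (b), families that contain a short cycle contribute nothing, because $T$ omits terminal edges.

(a) Every other closed walk contains a long cycle. Apply Lemma 4 and (7).

(b) We sum over pairs of walks with the same first and last lines. Suppose one of them uses an edge $(n,s)$ twice. Then it contains a long cycle through that edge, together with a further request at $s$. By Lemma 4 and (7), these pairs contribute $o(m^{\gamma^+})$.

All other pairs have loss at least $n-1$ by Lemma 5, and those with a larger loss contribute $o(1)$. Suppose the loss equals $n-1$. Lemma 5, applied in both orders, gives $d(\omega)=d(\omega')=0$ and $\mu=1$ everywhere. So both walks are fresh, and the pair has no step of kind 2.

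In its last $n-1$ steps, $\omega'$ chooses the same strategies as $\omega$, so these steps are not fresh in the pair. If one of them were of kind 3, it would repeat the step of $\omega$ at the same time, since no player chooses a strategy twice in $\omega$. Consistency and the common last line would then force a common last edge, contradicting $\mu=1$. These $n-1$ steps are therefore of kind 1, and they account for the whole loss.

Hence every step of $\omega'$ other than the first $n-1$ and the last $n-1$ is fresh in the pair. This determines a single shape, with $\nu(S)=|S|$. After its $n$-th step, every line that $\omega'$ leaves fixes a strategy that does not occur in $\omega$. So the only line with two requests is the $n$-line of the first round. By Lemma 1(c), this shape contributes at most $1+o(1)$.

(c) The number $y(v)$ is the total weight of the $L$-round walks from $v$ that use a terminal edge. Declaring a step terminal adds requests that give its profile $\mu\ge n$. So (7) gives $\mathbb E\sum_v y(v)=O(Nm^{-h(n)})=o(N)$.

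Let $Y(v)\le y(v)$ be the total weight of the fresh $L$-round walks from $v$ whose last edge is terminal. There are $(1+o(1))m^{nL}$ fresh walks from $v$. The requests of each, including the $n-1$ added ones, have distinct lines. Lemma 1(b) gives $\mathbb EY(v)\sim mq_n$.

Now expand $\sum_v\mathbb EY(v)^2$ over pairs of fresh walks. Consider first the shape in which all steps of $\omega'$ from the $n$-th on are fresh in the pair. By Lemma 1(c), it contributes at most $(1+o(1))N(mq_n)^2$. Every other shape has loss greater than $2h(n)$:

- If the last profiles differ, each of them has $\mu\ge n$. Take the first step of $\omega'$, from the $n$-th on, that is not fresh in the pair. If it is the $n$-th, it is of kind 1 or gives $\mu\ge2$ to a profile of the first round. If it comes later, it follows a fresh step and visits a new profile, so it is of kind 1.
- If the last profiles agree, Lemma 5 gives a loss of at least $\min\{2n,\,n-1+h(n)\}$. This exceeds $2h(n)$, since $\rho>0$ implies $h(n)<n-1$.

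By (7) and (3), these shapes contribute $o(N(mq_n)^2)$. By symmetry in $v$ and Chebyshev's inequality, $\mathbb P(Y(v)<mq_n/2)\to0$. Markov's inequality completes the proof. ∎

### 5.4. Proofs of the theorems

**Proof of Theorem 1.** The upper bound is Lemma 2. For the lower bound, note that $\gamma^+=0$, and put $H=T^L-J/N$. By Lemma 6,
$$\mathbb E\|H\|_F^2=\mathbb E\|T^L\|_F^2-1+\frac2N\,\mathbb E\sum_vy(v)=o(1).$$
So with probability at least $1/2$, all of the following hold:

- $\|H\|_F\le1/16$;
- $\sum_{\ell<2L}\operatorname{tr}T^\ell\le C$;
- the set $D=\{v:y(v)\ge mq_n/2\}$ has at least $3N/4$ elements.

We work on this event. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $T$, with $\lambda=\lambda_1\le1$ the spectral radius. Schur's inequality gives $\sum_j|\lambda_j|^{2L}\le\|T^L\|_F^2\le3/2$. Thus $|\lambda_j|^{2L}\le3/4$ for $j\ge2$, and these eigenvalues together contribute $O(1)$ to $\sum_{\ell\ge2L}\operatorname{tr}T^\ell/\ell$. By (5),
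$$\mathbb P(X=0\mid\mathcal F)\ge c(1-\lambda).$$

We claim that $1-\lambda^L\ge mq_n/4$. As $mq_n\le1$, we may assume $\lambda^L\ge1/2$. Let $\pi$ be a probability vector with $\pi T=\lambda\pi$. Then
$$\lambda^L\pi=\mathbf 1^\top/N+\pi H.$$
Taking Euclidean norms gives $\|\pi\|\le4/\sqrt N$. Summing the identity over $D$ gives
$$\pi(D)\ge\tfrac34-\sqrt N\,\|\pi H\|\ge\tfrac12.$$
Therefore $1-\lambda^L=\pi y\ge mq_n/4$, as claimed.

It follows that $1-\lambda\ge mq_n/(4L)$, and so $p_{n,m}(\rho)\ge c\,mq_n$. By (3), this is at least $m^{-\alpha}(\log m)^{-C}$. ∎

**Proof of Theorem 2.** Here $0<\gamma<n-2$, so Lemma 3(a) and (b) give the upper bound on $p_{n,m}(\rho)$.

For the lower bound, the eigenvalues of $T$ lie in the unit disc, so Schur's inequality gives $\operatorname{tr}T^\ell\le\|T^L\|_F^2$ for $\ell\ge2L$. By (5) and Lemma 6, $\mathbb EX=O(m^\gamma\log m)$. Put $\tau=\sqrt{4n\log m}$. For some positive integer $x=O(m^\gamma\log m)$, there is then probability at least $1/2$ that $X\le x$ and all payoffs are below $\tau$.

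For a set $S$ of $x$ profiles, let $G_S$ be the event that all payoffs outside $S$ are below $\tau$ and no long cycle consists of lines disjoint from $S$. This event depends only on the payoffs outside $S$. Choosing a profile on each long cycle, and padding to size $x$, shows that some $G_S$ holds with probability at least $1/2$. Hence there is a fixed $S$ with $\mathbb P(G_S)\ge m^{-nx}/2$.

Number the profiles of this $S$ from $1$ to $x$. Require all $n$ payoffs at the $j$-th profile to lie in the interval $(\tau+(j-1)/x,\ \tau+j/x)$. The payoff density is at least $m^{-C}$ on $[\tau,\tau+1]^n$. So this event has probability at least $m^{-O(x)}$, and it is independent of $G_S$.

Suppose both events hold. Once play reaches a line that meets $S$, it enters $S$ and stays there. The number of the current profile never decreases, so play settles. No long cycle avoids these lines, so the game is convergent. Thus
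$$p_{n,m}(\rho)\ge m^{-O(x)}\ge\exp(-Cm^\gamma\log^2m).\qquad∎$$

**Proof of Theorem 3.** (i) At $\rho=1/n$ we have $\alpha=(n-1)^2/(2n-1)$, so Theorem 1 gives the lower bound. For the upper bound, take any sequence $0\le\rho_m\le1-m^{-a}$. Passing to subsequences, we may assume that it has a limit $\rho_*$.

If $\rho_*\le1/n$, Lemma 2 gives the bound, because $\alpha$ is continuous and decreasing in $\rho$. If $1/n<\rho_*<1$, Lemma 3(a) and (b) give $p_{n,m}(\rho_m)\le\exp(-m^c)$. If $\rho_*=1$, Lemma 3(c) gives $m^{n+2}\theta\ge m^{n-2-3a/2-o(1)}$. Since $n-2-3a/2>0$, we again get $p_{n,m}(\rho_m)\le\exp(-m^c)$.

(ii) Put $V=\sqrt\rho\,W$ and $\varepsilon=2m^{-a/2}\log m$, and define $t_0$ by $1-\Phi(t_0)=(\log m)^2/m$. With probability tending to one, all $|Z_i(s)|\le\log m$ and every best response pays at least $t_0$. On this event, every profile visited by a cycle has $V\ge t_0-\varepsilon$, and no move lowers $V$ by more than $\varepsilon$.

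As in the proof of Lemma 4, a long cycle contains a closed loop of $k$ distinct profiles on which at least two players move. Each of them moves at least twice, so $k\ge4$. Such a loop is specified by its first profile, the order of the movers, and the strategy chosen at each move other than a player's last. There are thus at most $n^km^{n+k-2}$ loops of length $k$.

On $[t_0-\varepsilon,\infty)$, both the density and the total mass of $V(s)$ are at most $\eta=(\log m)^3/m$ for large $m$. The $k$ increments of $V$ around the loop are at least $-\varepsilon$ and sum to zero. So the first $k-1$ of them lie in a simplex of volume
$$\frac{(k\varepsilon)^{k-1}}{(k-1)!}\le e^k\varepsilon^{k-1}.$$
A given loop therefore satisfies the conditions on $V$ with probability at most $\eta^ke^k\varepsilon^{k-1}$. The probability of a long cycle is at most
$$o(1)+m^{n-2}\sum_{k\ge4}\big(en\log^3m\big)^k\varepsilon^{k-1}=o(1)+m^{n-2-3a/2+o(1)}.$$
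This tends to zero, uniformly in the stated range of $\rho$. ∎
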